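# The Price of Convexity in Compressed Sensing with Non-Gaussian Noise and Partial Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much accuracy is lost by decoding noisy compressed sensing measurements with a convex program. The sensing matrix is Gaussian, and the noise is i.i.d. with finite variance and finite differential entropy. A support estimate of size $O(k)$ misses at most $k$ nonzero entries of a signal of length $N$, where $k\to\infty$ and $k=o(N)$, and there are $M\sim\delta k\log(N/k)$ measurements. We find the exact limiting worst-case error, in probability, of the best decoder, and that of the best program minimizing a fixed convex function of the signal and the residual. The second is always larger. As $\delta\to\infty$, the gap closes for log-concave noise with finite Fisher information. For uniform noise it tends to 6 dB, which is one bit of quantizer resolution. For uniform noise we also prove that weighted $\ell_p$ minimization under an $\ell_q$ constraint comes within 3 dB of the optimum as $p\to0$ and $q\to\infty$. For large $\delta$ it therefore outperforms every such convex program. The nonconvex guarantees concern global minimizers.

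**Index Terms**—Compressed sensing, convex optimization, minimax error, non-Gaussian noise, weighted $\ell_p$ minimization.

## I. INTRODUCTION

Compressed sensing (CS) seeks to recover a sparse signal $x\in\mathbb R^N$ from $M<N$ measurements $y=\Phi x+n$, where $\Phi$ is the sensing matrix and $n$ is noise. The standard decoder minimizes the $\ell_1$ norm subject to a bound on the $\ell_2$ norm of the residual [2].

This decoder has been modified in three ways. A support estimate $\tilde T$ can be exploited by lowering the weights on $\tilde T$ [3], [4]. The $\ell_1$ norm can be replaced by a nonconvex $\ell_p$ quasi-norm [5]. Finally, an $\ell_q$ fidelity constraint with $q>2$ is better suited to bounded noise [6], such as the uniform error of a subtractively dithered quantizer [7]. Abou Saleh, Alajaji and Chan [1] combine the three in the weighted basis pursuit dequantizing program $\mathrm{WBPDQ}_{p,q}$,

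$$\min_z\ w^p\|z_{\tilde T}\|_p^p+\|z_{\tilde T^c}\|_p^p\quad\text{subject to}\quad\|y-\Phi z\|_q\le e.\tag{1}$$

They prove stability under an extended restricted isometry property, and their simulations favor $p<1$ and $q>2$ for uniform noise. This raises a question that a stability bound cannot answer. Does non-Gaussian noise call for nonconvex decoding, or would a better convex program do as well?

Later work on non-Gaussian noise has mainly concerned orders of magnitude. The extended isometry property is not needed for stability [8], and consistent reconstruction has error of order $1/M$, up to logarithms [9], [10]. Without sparsity, $\ell_q$ regression with a data-dependent $q$ is optimal up to logarithms for symmetric log-concave noise [11]. Such results cannot separate decoders whose errors have the same order.

Sharper results are available in special settings. For Gaussian noise, convex programs are asymptotically minimax when $M\gg k\log(N/k)$, where $k$ is the sparsity [12], [13]. For smaller $M$, the minimax error is known up to constants in an exponent [14]. The worst-case error of $\ell_1$ is computed in [15], and $\ell_p$ is compared with $\ell_1$ by message passing and replica methods in [16]. Lower bounds for broad classes of convex penalties, with quadratic fidelity, appear in [17], [18]. Optimal convex losses are studied in [19]–[21]. Information-theoretic thresholds for signals with prescribed amplitudes or priors are given in [22]–[25].

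For Gaussian matrices and sublinear sparsity, we compute the minimax error and the best error of any fixed convex program, for every noise density with finite variance and entropy. The convex program need not be separable, symmetric or smooth. The comparison shows that a sharp edge in the noise density makes convexity costly however much one oversamples. For uniform noise, (1) recovers at least half of this loss in decibels, in the limit of small $p$, large $q$ and high oversampling.

## II. OPTIMAL AND CONVEX RECOVERY

Let $\Phi$ have i.i.d. $\mathcal N(0,1)$ entries. The noise is independent of $\Phi$ and has i.i.d. entries with a fixed density $f$, finite second moment $\sigma^2$ and finite differential entropy $H(n_1)$. The set $\tilde T$ is deterministic, and the signal lies in

$$\mathcal X=\{x\in\mathbb R^N:\ |\mathrm{supp}(x)\setminus\tilde T|\le k\}.$$

No restriction is placed on amplitudes. With $L=\log(N/k)$, we let $N\to\infty$ so that

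$$k\to\infty,\qquad k/N\to0,\qquad|\tilde T|=O(k),\qquad M/(kL)\to\delta\in(0,\infty).\tag{2}$$

These assumptions are in force throughout.

*Definition 1:* The *error* of a decoder is $\|\hat x-x\|_2$. For an optimization program it is the supremum over all global minimizers, and is infinite if there is none. A sequence of decoders *achieves* $r$ if $\sup_{x\in\mathcal X}\mathbb P(\text{error}>r)\to0$. It *fails at* $r$ if this supremum tends to $1$. A *convex decoder* is a program

$$\min_z\ F(z,\,y-\Phi z),\tag{3}$$

where $F:\mathbb R^N\times\mathbb R^M\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. The function $F$ may depend on $N,M,k,\tilde T$ and $f$, but not on $(\Phi,y)$ or $x$.

Since $F$ may be infinite, (3) includes constrained programs, such as (1) with $p=1$ and any fixed $q\ge1$, $w$ and $e$.

Let $G$ be an independent standard Gaussian variable. Let $Y_r=n_1+rG$ have density $f_r$ and Fisher information $J(r)$. Define

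$$I(r)=H(Y_r)-H(n_1),\qquad c(r)=\sup_\psi\ \mathbb E[G\,\psi(Y_r)],\tag{4}$$

where $\psi$ ranges over nondecreasing functions with $\mathbb E\psi(Y_r)^2=1$. Because $\mathbb E[G\mid Y_r]=-r(f_r'/f_r)(Y_r)$,

$$c(r)^2\le r^2J(r),\quad\text{with equality if }f\text{ is log-concave}.\tag{5}$$

The function $I$ is continuous and increases strictly from $0$ to $\infty$. Put

$$r_{\rm opt}=I^{-1}(1/\delta),\qquad r_{\rm cvx}=\inf\{r>0:\ \delta\,c(r)^2>2\},\tag{6}$$

with $\inf\emptyset=\infty$. In particular, $r_{\rm cvx}=\infty$ if $\delta\le2$.

Our optimal decoder uses a weighted $\ell_0$ penalty and measures fidelity by entropy. For $v\in\mathbb R^M$, let $\hat H(v)=H(V+\tau G)$, where $V$ is a uniformly chosen entry of $v$. With fixed parameters $\tau>0$, $\lambda>1$ and $R>0$, the program is

$$\min_{z\in\mathcal X}\ M\hat H(y-\Phi z)+\lambda L\|z_{\tilde T^c}\|_0\quad\text{subject to}\quad\|y-\Phi z\|_2\le R\sqrt M.\tag{7}$$

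**Theorem 1:** Every sequence of decoders fails at every $r<r_{\rm opt}$. Every $r>r_{\rm opt}$ is achieved by (7), provided that $\tau$ and $\lambda-1$ are small enough and $R$ is large enough.

**Theorem 2:** Every sequence of convex decoders fails at every $r<r_{\rm cvx}$. Every $r>r_{\rm cvx}$ is achieved by

$$\min_z\ \sum_{i=1}^M\mathcal L\big((y-\Phi z)_i\big)+\beta\sqrt{2ML}\,\|z_{\tilde T^c}\|_1\tag{8}$$

for a suitable convex function $\mathcal L:\mathbb R\to\mathbb R$ and constant $\beta>1$.

**Theorem 3:** Let the noise be uniform on $[-\frac12,\frac12]$, and let $r>\sqrt2\,r_{\rm opt}$. There are $p_0>0$ and $q_0<\infty$, depending only on $r$ and $\delta$, such that (1) with $w=0$ and $e=\frac12M^{1/q}$ achieves $r$ for all fixed $p\in(0,p_0]$ and $q\in[q_0,\infty]$.

**Corollary 1:** We always have $r_{\rm opt}<r_{\rm cvx}$. As $\delta\to\infty$, the ratio $r_{\rm cvx}/r_{\rm opt}$ behaves as follows.

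1. It tends to $1$ if $f$ is log-concave with finite Fisher information.
2. For Beta noise with smaller shape parameter $\nu$, it tends to $(2/\nu)^{1/\nu}$ if $1\le\nu\le2$, and to $1$ if $\nu>2$. If $\nu<1$, its lower limit is at least $(2/\nu)^{1/\nu}$.

The proofs are in the Appendix. Theorem 1 draws on minimum-entropy estimation [26], the block signals of [22] and an area argument of the kind used in [24]. Theorem 2 uses Gordon's comparison inequality [27], [28]. Its use of large signals follows the idea of large-signal bias in [18], and $c(r)^2/r^2$ is the antitonic information of [21] evaluated at $f_r$. Theorem 3 uses a covering property of block signals, related to [29], and a quotient property as in [5].

*Remark 1:* In the notation of [1], the signal is $K$-sparse, $|\tilde T|=\rho K$, and a fraction $\alpha$ of $\tilde T$ is correct. For fixed $\alpha$ and $\rho$ with $\alpha\rho<1$, the theorems apply with $k=(1-\alpha\rho)K$. This includes the lower bounds, since a known vector supported on $\tilde T$ can be added to the signals in their proofs. Thus only the missed indices matter to first order, and nothing special happens at $\alpha=1/2$.

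We next comment on implementation. Program (8) is an ordinary convex problem. For log-concave noise, $\mathcal L$ can be taken to approximate a multiple of $-\log f_r$ with $r$ slightly above $r_{\rm cvx}$. Program (7) uses $f$ only through the choice of its three parameters. We give no efficient algorithm for (7), or for the global minimum of (1) when $p<1$.

*Remark 2:* The signal distribution in the lower bound of Theorem 2 does not depend on $F$. The bound therefore also covers any data-driven choice among a bounded number of convex decoders. It does not cover objectives built from the data, as in iterative reweighting, refitting or the Dantzig selector.

## III. NUMERICAL EXAMPLES

The values below come from (6), not from simulation. Limits in $\delta$ are taken after the limit (2).

For centered Gaussian noise, $r_{\rm opt}^2=\sigma^2(\exp(2/\delta)-1)$. For $\delta>2$ we get $r_{\rm cvx}^2=2\sigma^2/(\delta-2)$, which agrees with the sparse limit of the $\ell_1$ formula in [15]. The gap is 1.9 dB at $\delta=4$ and 0.24 dB at $\delta=20$.

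For uniform noise on $[-\frac12,\frac12]$, the proof of Corollary 1 gives $J(r)\sim2\kappa/r$ as $r\to0$. Here $\kappa=\int_{\mathbb R}\varphi^2/\mathsf N\approx0.903$, where $\varphi$ and $\mathsf N$ are the standard normal density and distribution function. As $\delta\to\infty$ we obtain the following errors.

| Decoder | Limit of $\delta\times$ error | Loss |
|---|---|---|
| Best of all | $1/(2\kappa)\approx0.554$ | 0 dB |
| $\mathrm{WBPDQ}_{p,q}$ as $p\to0$, $q\to\infty$ | at most $1/(\sqrt2\kappa)\approx0.783$ | at most 3.01 dB |
| Best convex | $1/\kappa\approx1.107$ | 6.02 dB |

Errors are proportional to the width of the noise. A convex decoder therefore needs a dithered quantizer with half the step size to match the optimal decoder.

For the Beta laws considered in [1], the limiting gap is 0 dB for $\mathrm{Beta}(2,2)$, 6.02 dB for $\mathrm{Beta}(5,1)$, and at least 24 dB for $\mathrm{Beta}(\frac12,\frac12)$. For $\mathrm{Beta}(5,1)$, where $q=2$ performed best in [1], a suitable loss in (8) attains error of order $1/\delta$.

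It remains open whether a polynomial-time decoder can go below $r_{\rm cvx}$ for uniform noise.

## APPENDIX

### A. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|v|_M=\|v\|/\sqrt M$, and $\mathsf{MI}$ for mutual information. The vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere. "Whp" means with probability tending to one, uniformly in $x$. Note that $k=o(M)$, $M=o(N)$, $\log N=o(M)$ and $\log(N/M)\sim L$.

*Nets.* Let $S=\tilde T\cup\mathrm{supp}(x)$, and let $\mathcal H_j$ be the set of vectors with at most $j$ nonzero entries outside $S$. Since $\log\binom Nj\le jL+k$, a ball of fixed radius in $\mathcal H_j$, $j\le4k$, has a net $\mathcal N_j$ of any fixed mesh with

$$\log|\mathcal N_j|\le jL+O(k).\tag{9}$$

There is a constant $B=B(\delta)$ such that whp

$$\|h\|/B\le|\Phi h|_M\le B\|h\|\qquad(h\in\mathcal H_{4k}).\tag{10}$$

The upper bound is a union bound on largest singular values. The lower bound then follows from nets in each coordinate subspace and the estimate $\mathbb P(|\Phi h|_M\le t\|h\|)\le(2t)^M$, with $t$ small. Also, whp $|n|_M\le2\sigma$ and $|\Phi h_S|_M\le2\|h_S\|$ for all $h$.

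*Entropy.* De Bruijn's identity gives $I(r)=\int_0^rsJ(s)\,ds$, and Stam's inequality shows that the continuous function $J$ is strictly decreasing [30]. Hence

$$r^2J(r)<2I(r),\qquad I(\sqrt\theta\,r)\ge\theta I(r)\quad(0\le\theta\le1).\tag{11}$$

We also use the following continuity property.

**(C)** On laws of $V$ with second moment bounded by a fixed constant, $H(V+\tau G)$ is uniformly continuous in the Wasserstein distance $W_1$.

Indeed, this set of laws is $W_1$-compact. Along a convergent sequence, the smoothed densities $\pi$ are uniformly bounded and converge pointwise. The tails of the entropy integrals are uniformly small because $-\pi(t)\log\pi(t)\le|t|\pi(t)+\exp(-|t|)$.

*Gordon's inequality* [27], [28]. Let $h\in\mathbb R^N$ and $v\in\mathbb R^M$ depend continuously on two separate indices ranging over compact sets. Let $\Xi$ be a continuous function of both indices. For independent standard Gaussian vectors $g\in\mathbb R^M$ and $\xi\in\mathbb R^N$,

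$$\mathbb P\{\min\max\,[\langle v,\Phi h\rangle+\Xi]\le t\}\le2\,\mathbb P\{\min\max\,[\|h\|\langle g,v\rangle+\|v\|\langle\xi,h\rangle+\Xi]\le t\}.\tag{12}$$

The minimum may be over either index, and the maximum is over the other. We apply (12) conditionally on $n$, and change the signs of $\Phi$, $g$ and $\xi$ as convenient.

*Block signals.* For $j$ of order $k$, choose $j$ disjoint blocks of $d=\lfloor N/(2j)\rfloor$ indices outside $\tilde T$. Let $\mathcal C_j$ consist of the unit vectors with one entry $j^{-1/2}$ in each block. Then $\log|\mathcal C_j|\sim jL$.

### B. Proof of Theorem 1

The first lemma shows that each false index can lower $M\hat H$ by at most about $L$.

*Lemma 1:* Fix $\tau,R_1,\epsilon>0$. There is $\gamma>0$ such that whp the following hold for all $j\le k$ and all $h\in\mathcal H_j$ with $\|h\|\le R_1$:

(a) $\hat H(n-\Phi h)\ge\hat H(n-\Phi h_S)-jL/M-\epsilon$.

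(b) If $j\le\gamma k$, then $\big|\hat H(n-\Phi h)-H(n_1)-I\big(\sqrt{\|h\|^2+\tau^2}\big)\big|\le\epsilon$.

*Proof:* By (10), whp all the empirical laws involved have bounded second moments. By (10) and (C), it suffices to prove the claims with $\epsilon/2$ on sufficiently fine nets $\mathcal N_j$. Choose a finite-valued quantizer $Q$ with $|Q(t)|\le|t|$ and $|t-Q(t)|\le\eta(1+t^2)$. For small $\eta$, (C) shows that quantization changes each smoothed entropy below by at most $\epsilon/8$.

Fix $h\in\mathcal N_j$. The vectors $U=n-\Phi h_S$ and $V=-\Phi h_{S^c}$ are independent and have i.i.d. entries. Let $(U',V')$ have the joint empirical law of the pairs $(Q(U_i),Q(V_i))$. Then

$$H(U'+V'+\tau G)\ge H(U'+\tau G\mid V')\ge H(U'+\tau G)-\mathsf{MI}(U';V').$$

There are polynomially many joint types. Each has probability at most $\exp(-MD)$, where $D$ is its divergence from the true law [30]. That law is a product, so $D\ge\mathsf{MI}(U';V')$. Consequently $\mathsf{MI}(U';V')\le jL/M+\epsilon/4$, except with probability $\exp(-jL-\epsilon M/4+o(M))$. A union bound using (9) proves (a).

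The entries of $n-\Phi h$ are i.i.d. copies of $Y_{\|h\|}$. By Hoeffding's inequality and (C), the type of their quantized values is close enough to its mean to give (b), except with probability $O(\exp(-c_0M))$. Here $c_0>0$ does not depend on $h$ or $\gamma$. Take $\gamma<c_0\delta$ and use (9). ∎

*Lemma 2:* Suppose that $I(\tau)+\lambda/\delta<I(r)$ and $R\ge2(\sigma+r)$. Whp (7) has a minimizer, and every minimizer satisfies

$$I(\|\hat x-x\|)\le I(\tau)+\lambda mL/M+o(1),\tag{13}$$

where $m$ counts the indices of $\mathrm{supp}(x)\setminus\tilde T$ at which $\hat x$ vanishes.

*Proof:* Whp $x$ is feasible and, by (10), the feasible set is compact. A minimizer then exists by lower semicontinuity, and $h=\hat x-x$ has $\|h\|\le2BR$. Let $j=\|h_{S^c}\|_0$. Comparison with $x$, followed by Lemma 1(b) at $h=0$, gives

$$\hat H(n-\Phi h)+\lambda jL/M\le H(n_1)+I(\tau)+\lambda mL/M+o(1).\tag{14}$$

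By Lemma 1(a), and Lemma 1(b) applied to $h_S$, the left side is at least $H(n_1)+I(\|h_S\|)-o(1)$. Since $m\le k$, we get $\|h_S\|\le r$, so $x+h_S$ is feasible. Comparison with this point gives

$$\hat H(n-\Phi h)+\lambda jL/M\le\hat H(n-\Phi h_S).$$

Lemma 1(a) now yields $(\lambda-1)jL/M=o(1)$, so $j=o(k)$. Thus Lemma 1(b) applies to $h$ itself, and (14) implies (13). ∎

If $r>r_{\rm opt}$, then $I(r)>1/\delta$, and Lemma 2 proves achievability. The converse follows from the next lemma, with $r<a<r_{\rm opt}$.

*Lemma 3:* Let $a>0$ satisfy $\delta I(a)<1$, and let $x$ be uniform on $a\mathcal C_k$. Then $\mathsf{MI}(x;y\mid\Phi)=M\,I(a)-o(M)$. Moreover, for $r<a$, every sequence of decoders has $\mathbb P(\|\hat x-x\|\le r)\to0$.

*Proof:* Fix $\delta'>1/I(a)$, and extend the experiment to $M'\sim\delta'kL$ rows $(\phi_i,y_i)$. Apply Lemma 2 to it with $1<\lambda<\delta'I(a)$ and small $\tau$. The error of (7) is at least $a\sqrt{m/k}$, so (11) and (13) give

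$$(m/k)\big(I(a)-\lambda/\delta'\big)\le I(\tau)+o(1).$$

Thus, for any $\eta>0$, we can find whp a set of at most $k$ indices that contains all but $\eta k$ of the support. Such a set leaves at most $4^kd^{\eta k}$ candidates for $x$. By Fano's inequality, the $M'$ rows carry information at least $(1-o(1))kL$ about $x$.

The rows are independent given $x$, and each $y_i$ has the law of $Y_a$. Each row therefore contributes at most $I(a)$. This gives $\mathsf{MI}(x;y\mid\Phi)\le M\,I(a)$ and

$$(1-o(1))kL\le\mathsf{MI}(x;y\mid\Phi)+(M'-M)I(a).$$

Letting $\delta'\downarrow1/I(a)$ proves the first claim.

Now let $\hat x$ be any decoder using the first $M$ rows. Let $E=\{\|\hat x-x\|\le r\}$. Let $W$ consist of those rows, the indicator of $E$ and, on $E$, the integer $\lceil M\|\hat x-x\|\rceil$. Then $\mathsf{MI}(x;W)\le M\,I(a)+O(\log M)$.

Fix $\tau>0$ with $r'=\sqrt{r^2+\tau^2}<a$, and condition on $W$. On $E$, the residual $y_i-\langle\phi_i,\hat x\rangle$ of a later row has the law of $n_1+TG$, where $T\le r$ is confined to an interval of length $1/M$. Adding independent $\mathcal N(0,\tau^2)$ noise and using (C) bounds its entropy by $H(n_1)+I(r')+o(1)$. The row therefore contributes at most $I(r')+o(1)$ on $E$, and at most $I(a)$ off $E$. Summing over the rows gives

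$$1\le\delta'I(a)-(\delta'-\delta)\big(I(a)-I(r')\big)\limsup\mathbb P(E).$$

Letting $\delta'\downarrow1/I(a)>\delta$ shows that $\mathbb P(E)\to0$. ∎

### C. Proof of Theorem 2

We first show that $c$ is strictly increasing. The supremum in (4) is attained at a nonconstant $U=\psi(Y_r)$, the normalized $L^2$ projection of $G$ onto the cone of nondecreasing functions of $Y_r$. For $r'>r$, let $U'$ be the nondecreasing function of $Y_{r'}$ having the law of $U$. The rearrangement inequality gives $\mathbb E[Y_r(U-U')]\ge0$ and $\mathbb E[Y_{r'}(U'-U)]\ge0$. Their sum is

$$(r'-r)\,\mathbb E[G(U'-U)]\ge0.$$

Equality would force $U=U'$, and hence $\{Y_r>t\}=\{Y_{r'}>t'\}$ almost surely for some real $t,t'$. This is impossible because $n_1$ is not constant.

**Achievability.** Let $r_{\rm cvx}<r<s$. We show that $s$ is achieved. By approximation, there is a bounded, continuous, nondecreasing $\psi$ with $\mathbb E\psi(Y_r)^2=1$ and $\mu=\mathbb E[G\psi(Y_r)]>\sqrt{2/\delta}$. Take $\mathcal L'=\psi$ and $1<\beta<\mu\sqrt{\delta/2}$. Write

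$$\Lambda=\beta\sqrt{2ML},\qquad P(s)=\min_{\|h\|\le s}\|(x+h)_{\tilde T^c}\|_1.$$

This minimum is attained by a vector supported on $S\setminus\tilde T$. Scaling that vector gives $P(r)\le P(s)+\sqrt k(s-r)$. Let $h^*$ attain $P(r)$. By Jensen's and Chebyshev's inequalities, whp the objective (8) at $x+h^*$ is at most

$$M\,\mathbb E\mathcal L(Y_r)+\Lambda P(s)+\Lambda\sqrt k(s-r)+o(M).\tag{15}$$

On the sphere $\|h\|=s$, bound the loss below by the maximum of the tangent planes

$$\sum_i\mathcal L(\omega_i)+\langle\psi(\omega),\,n-\Phi h-\omega\rangle$$

over $\|\omega\|\le M$ and $\|\psi(\omega)\|\le\beta\sqrt M$. Apply (12), and in the resulting problem choose $\omega=n+rg$, which is admissible whp. The value of that problem is then at least

$$\sum_i\mathcal L(\omega_i)+(s-r)\langle g,\psi(\omega)\rangle+\Lambda P(s)-\beta\sqrt M\max_{\|h\|=s}\big(|\langle\xi,h\rangle|-\sqrt{2L}\,\|h_{S^c}\|_1\big).$$

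The maximum is at most $s\|\xi_S\|+s\|(|\xi|-\sqrt{2L})_+\|$, which has expectation $O(\sqrt k)=o(\sqrt M)$. Hence whp the objective on the whole sphere is at least

$$M\,\mathbb E\mathcal L(Y_r)+\Lambda P(s)+M\mu(s-r)-o(M).$$

This exceeds (15), because $\Lambda\sqrt k/M\to\beta\sqrt{2/\delta}<\mu$. By convexity, minimizers exist and all lie inside the sphere.

**Converse.** Fix $0<r_0<r<r_{\rm cvx}$. Since $c$ is strictly increasing,

$$\gamma=\tfrac14(r-r_0)\big(\sqrt{2/\delta}-c(r)\big)>0.$$

Draw $u$ uniformly from $\mathcal C_k$ and let $x=\sqrt N\,u$. We prove that $\mathbb P(\text{error}<r_0)\to0$, uniformly in $F$.

We may assume that $F$ is finite and strongly convex. To see this, let $F_l$ be its Moreau envelope with parameter $1/l$, plus $\|\cdot\|^2/l$. If the error of $F$ is less than $r_0$, its minimum on the sphere $\|z-x\|=r_0$ exceeds its optimal value. The envelopes increase to $F$ and the sphere is compact, so the error of $F_l$ is less than $r_0$ for all large $l$. Fatou's lemma transfers a uniform probability bound from the $F_l$ to $F$.

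*Step 1: Choice of a level.* For fixed $x$ and a level $t$, define

$$\mathcal K_s=\{(h,\omega):\ \|h\|\le s,\ F(x+h,\omega)\le t\},$$

$$\Gamma_s(Y,\xi)=\max_{(h,\omega)\in\mathcal K_s}\big[\langle\xi,h\rangle-\|Y-\omega\|\big],\qquad m(s)=\mathbb E\,\Gamma_s(n+sg,\xi).$$

The sets $\mathcal K_s$ are compact and convex, and an empty maximum is $-\infty$. At the smallest $t$ for which $\mathcal K_r$ is nonempty, it is a single point, so $m(r)\le0$. From there on, $m(r)$ is nondecreasing, concave and right-continuous in $t$, hence continuous. It tends to $r\mathbb E\|\xi\|\gg\sqrt M$. We can therefore fix $t=t(x)$ so that

$$m(r)=\gamma\sqrt M.\tag{16}$$

In Steps 2 and 3, let $s\le r_0$ be such that $\mathcal K_s$ is nonempty, and put $Y=n+rg$.

*Step 2: The cost of more noise.* The function $A(\cdot)=-\mathbb E_\xi\Gamma_s(\cdot,\xi)$ is convex and 1-Lipschitz. Averaging $\partial_iA(Y)$ over the coordinates other than $i$ gives a nondecreasing function of $Y_i$. By (4) and Jensen's inequality,

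$$\mathbb E\langle g,\nabla A(Y)\rangle\le c(r)\sum_i\big(\mathbb E[\partial_iA(Y)^2]\big)^{1/2}\le c(r)\sqrt M.$$

Convexity gives $A(n+sg)\ge A(Y)-(r-s)\langle g,\nabla A(Y)\rangle$. Therefore

$$\mathbb E\,\Gamma_s(Y,\xi)\ge m(s)-(r-s)\,c(r)\sqrt M.\tag{17}$$

*Step 3: The gain from a larger radius.* Put $D=r\sqrt N+(\sigma+r)\sqrt M$. Since $m(r)>0$, some point of $\mathcal K_r$ has $\|\omega\|\le D$. Thus $t\ge T(u)$, where

$$T(u')=\min\{F(\sqrt N u'+h,\omega):\ \|h\|\le r,\ \|\omega\|\le D\}.$$

Let $\mathcal F$ consist of the $\lceil|\mathcal C_k|/\sqrt L\rceil$ elements of $\mathcal C_k$ with the smallest values of $T$. With probability $1-o(1)$ we have $u\notin\mathcal F$, and we fix such a $u$. By convexity, for every $\bar u\in\mathrm{conv}\,\mathcal F$ there are $\bar h$ and $\bar\omega$ with

$$\|\bar h\|\le r,\qquad\|\bar\omega\|\le D,\qquad F(\sqrt N\bar u+\bar h,\bar\omega)\le t.$$

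For $l\le\lceil L\rceil$, let $u_l\in\mathcal C_k$ select the $l$th largest entry of $\xi$ in every block. These vectors are orthonormal, and each is uniform on $\mathcal C_k$. The transition matrix between two of them is the $k$-fold tensor power of $(\mathbf 1\mathbf 1^T-\mathrm{Id})/(d-1)$. Its nontrivial eigenvalues have modulus at most $1/(d-1)$. As $d\gg L$, the number of $u_l$ in $\mathcal F$ has variance at most twice its mean, and this mean is at least $\sqrt L$.

Let $\bar u$ be the average of the $u_l$ that lie in $\mathcal F$. The $\lceil L\rceil$th largest of $d$ standard Gaussians has mean $(1+o(1))\sqrt{2L}$ and variance at most one. Hence, on an event $\Omega$ of probability $1-o(1)$,

$$\|\bar u\|=o(1),\qquad\langle\xi,\bar u\rangle\ge(1-o(1))\sqrt{2kL}.$$

Let $(h,\omega)$ attain $\Gamma_s(Y,\xi)$. On $\Omega$, consider the point

$$(1-\theta)(h,\omega)+\theta\big(\sqrt N(\bar u-u)+\bar h,\ \bar\omega\big),\qquad\theta=\zeta/\sqrt N.$$

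It satisfies the level constraint by convexity. Its first component has norm at most $s+\zeta(1+\|\bar u\|)+\theta r$. It therefore lies in $\mathcal K_r$ for a deterministic $\zeta=(1-o(1))(r-s)$. Using $\Gamma_s\le r\|\xi\|$, we obtain

$$\Gamma_r(Y,\xi)\ge\Gamma_s(Y,\xi)+\zeta\langle\xi,\bar u\rangle-\zeta|\langle\xi,u\rangle|-\theta\big(2r\|\xi\|+\|Y\|+D\big).$$

The last two terms have expectation $O(1)$, and $\Gamma_r\ge\Gamma_s$ off $\Omega$. Taking expectations and using (17) gives

$$m(r)\ge m(s)+(r-s)\big(\sqrt{2/\delta}-c(r)-o(1)\big)\sqrt M.$$

By (16), for all large $N$,

$$m(s)\le-2\gamma\sqrt M\qquad(s\le r_0).\tag{18}$$

*Step 4: Return to the program.* Whenever it is finite, $\Gamma_s(n+sg,\xi)$ differs from its mean by $o(\sqrt M)$ in $L^1$, uniformly in $F$ and $s\le r$. Indeed, truncating each $n_i$ at $\pm M^{1/4}$ changes it by $o(\sqrt M)$ in $L^1$. It is concave and 1-Lipschitz in $n$, and $r$-Lipschitz in each of $g$ and $\xi$. After truncation, its variance is thus $O(\sqrt M)$ by the convex and Gaussian Poincaré inequalities [31].

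A point within $r_0$ of $x$ has objective at most $t$ only if

$$\min_{(h,\omega)\in\mathcal K_{r_0}}\ \max_{\|v\|=1}\ \langle v,\,n-\Phi h-\omega\rangle\le0.$$

The corresponding quantity in (12) is $\min_{\mathcal K_{r_0}}\big[\big\|n+\|h\|g-\omega\big\|-\langle\xi,h\rangle\big]$. Round $\|h\|$ upward to a fixed grid in $[0,r_0]$ of mesh at most $\gamma/2$. By (18) and concentration, this quantity is whp at least $(\frac32\gamma-o(1))\sqrt M$. So whp no such point exists.

It remains to show that whp some point has objective at most $t$. If none does, separation gives a unit vector $v$ with

$$\max_{\mathcal K_r}\ \langle v,\Phi h+\omega-n\rangle<0.$$

Append an independent Gaussian column $g'$ to $\Phi$, and the coordinate $\sqrt{r^2-\|h\|^2}$ to $h$. The extended problem $\min_{\|v\|=1}\max_{\mathcal K_r}$ then has value at most $r|\langle v,g'\rangle|$. This is bounded in probability, since $v$ is independent of $g'$.

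However, every extended $h$ has norm $r$. The corresponding quantity in (12) is therefore at least $\Gamma_r(n+rg,\xi)-r|\xi_{N+1}|$, which by (16) is whp at least $\gamma\sqrt M/2$. Hence the separation event has probability $o(1)$.

Thus whp the optimal value is at most $t$, while every point within $r_0$ of $x$ has a larger value. ∎

### D. Proof of Theorem 3

Let $\mathcal Q=[-\frac12,\frac12]^M$. The first step shows that error on $S$ can be absorbed by a controlled number of false indices.

*Lemma 4:* Fix $p\in(0,1)$ and $\epsilon>0$, and let $j(a)=\lceil(I(a)+\epsilon/2)M/L\rceil$. Whp, for every $h_S$ with $a=\|h_S\|\le r_{\rm opt}$, there is a vector $z$ supported outside $S$ with

$$n-\Phi h_S-\Phi z\in\mathcal Q,\qquad\|z\|_p\le2r_{\rm opt}\,j(a)^{1/p-1/2}.$$

*Proof:* Fix $a>0$, put $j=j(a)$, and place the blocks of $\mathcal C_j$ outside $S$. Let

$$\Delta(U)=\min_{u\in\mathcal C_j}\mathrm{dist}(U-a\Phi u,\ \mathcal Q).$$

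If $U=a\Phi u+n$ with $u$ uniform on $\mathcal C_j$, then $\Delta(U)=0$. The divergence of this law of $(\Phi,U)$ from the product of its marginals is $M\,I(a)-\mathsf{MI}(u;U\mid\Phi)$. By Lemma 3, with $j$ in place of $k$, it is $o(M)$. Under the product law, $\Delta=0$ therefore has probability at least $\exp(-o(M))$.

A uniform variable is a Lipschitz function of a Gaussian. Under the product law, $\Delta$ is thus an $O(1)$-Lipschitz function of independent Gaussians. Gaussian concentration now gives $\mathbb P(\Delta>\eta\sqrt M)\le\exp(-c_0\eta^2M)$ for every fixed $\eta>0$ and large $N$.

For fixed $h_S$ of norm $a$, the vector $U=n-\Phi h_S$ has i.i.d. entries with density $f_a$ and is independent of the columns outside $S$. So this bound applies to it. Take a union bound over an $\eta$-net of $\exp(O(k))$ vectors $h_S$ whose norms lie in a fixed finite subset of $(0,r_{\rm opt}]$. Since $\eta$ is arbitrary, whp every $h_S$ admits a vector $z'$ outside $S$ with

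$$\|z'\|_p^p\le(1+o(1))\,r_{\rm opt}^p\,j(a)^{1-p/2},\qquad\mathrm{dist}(n-\Phi h_S-\Phi z',\mathcal Q)=o(\sqrt M).$$

We remove the remaining discrepancy exactly. Whp all columns satisfy $\|\Phi_l\|^2\le2M$. The Gaussian quotient property [32, Ch. 11] gives an absolute constant $c_1>0$ such that whp

$$\max_{l\notin S}|\langle\Phi_l,v\rangle|\ge c_1\sqrt L\,\|v\|\quad\text{for all }v\in\mathbb R^M.$$

Subtracting a maximizing column, with coefficient $\pm c_1\sqrt L\|v\|/(2M)$, multiplies $\|v\|^2$ by at most $1-c_1^2L/(2M)$. Iterating and summing a geometric series gives $v=\Phi z''$, where $z''$ is supported outside $S$ and

$$\|z''\|_p^p\le C(p,\delta)\,k^{1-p/2}\,|v|_M^p.$$

For $|v|_M=o(1)$ this is $o(j(a)^{1-p/2})$. Take $z=z'+z''$. ∎

For uniform noise, $H(n_1)=0$ and $f_b(t)=\mathbb P(|t+bG|\le\frac12)$. For $a,b\ge0$, set

$$\mathcal R(a,b)=-\mathbb E\log f_b(Y_a)=I(a)+D_{\rm KL}(f_a\|f_b),\qquad\Theta(a)=\min\{I(a),1/\delta\}.$$

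Then $\mathcal R(a,b)\ge\Theta(a)$, with equality only if $a=b\le r_{\rm opt}$. Fix $r_1\in(\sqrt2\,r_{\rm opt},r)$. The inequality is strict on the compact set

$$\mathcal Z=\{a,b\ge0:\ r_1^2\le a^2+b^2\le4B^2\}.$$

Define

$$\chi(t)=\exp\big(-\min\{(|t|-\tfrac12)_+,1\}/\tau\big),\qquad\chi_b(t)=\mathbb E\chi(t+bG),\qquad\mathcal R_\tau(a,b)=-\mathbb E\log\chi_b(Y_a).$$

The continuous functions $\mathcal R_\tau$ increase to $\mathcal R$ as $\tau\downarrow0$. By compactness, we can fix $\tau>0$ and $\epsilon\in(0,1/\delta)$ with

$$\mathcal R_\tau(a,b)>\Theta(a)+3\epsilon\quad\text{on }\mathcal Z.\tag{19}$$

We claim that whp, for all $j\le2k$ and all $h\in\mathcal H_j$ with $\|h\|\le2B$,

$$-\frac1M\sum_i\log\chi\big((n-\Phi h)_i\big)\ge\mathcal R_\tau(\|h_S\|,\|h_{S^c}\|)-\frac{jL}M-\epsilon.\tag{20}$$

Put $U=n-\Phi h_S$ and $b=\|h_{S^c}\|$. The function $\log\chi_b(t)$ is bounded and Lipschitz in $(b,t)$. Hoeffding's inequality on a net of size $\exp(O(k))$ shows that whp

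$$-\frac1M\sum_i\log\chi_b(U_i)=\mathcal R_\tau(\|h_S\|,b)+o(1),$$

uniformly in $h_S$ and $b$. Given $U$, the product $\prod_i\chi((n-\Phi h)_i)$ has mean $\prod_i\chi_b(U_i)$. By Markov's inequality and (9), whp it exceeds this mean by a factor of at most $\exp(jL+\epsilon M/4)$, simultaneously on all the nets $\mathcal N_j$. Lipschitz continuity and (10) then give (20).

Let $q\ge2$. The signal $x$ is feasible for (1), and a minimizer $x+h$ exists whp because $\Phi$ is injective on the coordinates $\tilde T$. Put $a=\|h_S\|$. Comparison with $x$ gives

$$\|h_{S^c}\|_p\le\|h_{S\setminus\tilde T}\|_p\le a\,k^{1/p-1/2}.$$

If $a\le r_{\rm opt}$, we may instead compare with the point $x+h_S+z$ from Lemma 4. In either case,

$$\|h_{S^c}\|_p\le2\max\{a,r_{\rm opt}\}\,j^{1/p-1/2},\qquad j=\lceil(\Theta(a)+\epsilon/2)M/L\rceil.$$

Write $h=h^0+h^1$, where $h^0$ keeps $h_S$ and the $j'=\lfloor(\Theta(a)+\epsilon)M/L\rfloor$ entries of largest magnitude outside $S$. For large $N$, we have $j'\le2k$, and $j/j'$ is bounded by a constant less than one that does not depend on $a$, $p$ or $q$. Stechkin's inequality gives

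$$\|h^1\|\le j'^{\,1/2-1/p}\|h_{S^c}\|_p,\qquad\|h^1\|_1\le j'^{\,1-1/p}\|h_{S^c}\|_p.$$

Splitting $h^1$ into decreasing blocks of size $k$ and using (10) gives $|\Phi h^1|_M\le B(\|h^1\|+\|h^1\|_1/\sqrt k)$. Consequently

$$\|h^1\|+|\Phi h^1|_M\le\eta_p\max\{a,r_{\rm opt}\},\qquad\text{where }\eta_p\to0\text{ as }p\to0.\tag{21}$$

Feasibility gives $|\Phi h|_M\le1$. Since $a\le\|h^0\|$, (10) and (21) imply that $\|h^0\|\le2B$ for small $p$.

The inequality $(|t|-\frac12)_+\le|2t|^q/(2q)$ shows that every feasible residual $\omega$ satisfies $M^{-1}\sum_i(|\omega_i|-\frac12)_+\le1/(2q)$. This also holds for $q=\infty$. At $h^0$, the left side of (20) is therefore at most $(1/(2q)+|\Phi h^1|_M)/\tau$. This is less than $\epsilon$ for small $p$ and large $q$. It follows that

$$\mathcal R_\tau(a,\|h^0_{S^c}\|)\le\Theta(a)+3\epsilon.$$

By (19), $\|h^0\|<r_1$. By (21), $\|h\|\le r$ for small $p$. ∎

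### E. Proof of Corollary 1

By (11), $\delta r^2J(r)<2$ at $r=r_{\rm opt}$, and by continuity also at some larger $r$. By (5) and the monotonicity of $c$, we get $r_{\rm opt}<r_{\rm cvx}$.

If $f$ has finite Fisher information, then $J(r)$ has a finite positive limit as $r\to0$, so $I(r)\sim r^2J(r)/2$. For log-concave $f$, equality in (5) gives the first assertion.

For Beta noise, write $f(t)=t^{\nu_0-1}v(t)$ for $t>0$, where $v$ is smooth and positive on $[0,\frac34]$ and vanishes beyond $1$. Let $W=r^{1-\nu_0}f(r(s+G))$. The substitution $t=rs$ gives

$$\int_{-\infty}^{1/2}\frac{f_r'(t)^2}{f_r(t)}\,dt=r^{\nu_0-2}\int_{-\infty}^{1/(2r)}\frac{(\mathbb E[GW])^2}{\mathbb EW}\,ds.\tag{22}$$

As $r\to0$, the integrand on the right tends to $v(0)P'(s)^2/P(s)$, where $P(s)=\mathbb E[(s+G)^{\nu_0-1};\,s+G>0]$.

For $s\le1$, the integrand is at most $\mathbb E[G^2W]=O(\exp(-s^2/4))$. For $1\le s\le1/(2r)$, on the event $|G|\le s/2$ we have

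$$W=s^{\nu_0-1}v(rs)\big(1+O(|G|/s)\big).$$

The complementary event contributes $O(\exp(-s^2/10))$ to both expectations. The integrand is therefore $O(s^{\nu_0-3})$ in this range.

If $\nu_0<2$, dominated convergence shows that (22) is asymptotic to a positive multiple of $r^{\nu_0-2}$. If $\nu_0>2$, it is bounded. If $\nu_0=2$, the integrand is asymptotic to $v(0)/s$ as $s\to\infty$ with $rs\to0$, so (22) is asymptotic to $v(0)\log(1/r)$. The other half-line is treated in the same way.

For $\nu<2$, it follows that $r^2J(r)\sim Cr^\nu$ and $I(r)\sim Cr^\nu/\nu$ for some $C>0$. For uniform noise, $P=\mathsf N$ and $C=2\kappa$. For $\nu\ge2$, $J(r)$ is asymptotic to a constant or to a multiple of $\log(1/r)$, and $I(r)\sim r^2J(r)/2$. The Beta density is log-concave when $\nu\ge1$, so (5) and (6) give all the stated limits. ∎
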